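# Consensus on Marginal Densities without a Contraction Conjecture: Limits, Rates and Junction Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed marginal estimation algorithm of Paritosh, Atanasov and Martínez, in which each sensor keeps a density over only the variables that affect its data. Convergence to the marginals of an optimal density was known under a conjectured contraction of the consensus step. We prove that this conclusion holds for all models, with no conjecture, exactly when the communication graph contains a junction tree. On every other graph the conjecture is false. We then determine what the algorithm does on an arbitrary connected graph, for a class of models that includes Hölder models on boxes. If an optimal density exists, the iterates converge almost surely in KL-divergence to an explicit deterministic limit. Whether or not one exists, the objective and the disagreement of the last iterate vanish at explicit rates under polynomial step sizes. The main tool is an error bound for marginal consensus constraints whose constants do not depend on the state spaces.

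## 1 Introduction

A sensor in a large network usually observes a small part of the unknown state. It can save memory and bandwidth by estimating only that part and exchanging marginals on the variables it shares with its neighbors. Agreement between neighbors, however, does not imply that their estimates come from one joint density. This paper works out the consequences for convergence.

*Literature review:* Non-Bayesian learning [2] alternates opinion pooling with local likelihood updates. When all agents estimate the same variables, geometric pooling is linear in the log-densities, and convergence rates [3] and Bernstein–von Mises theorems [4] are available. Paritosh, Atanasov and Martínez [1] developed distributed marginal stochastic mirror descent (DMSMD) for overlapping variable sets, where this linearity is lost. Their main result [1, Thm. 30] asserts almost sure convergence to the optimal marginals, provided that pooling contracts toward the marginals of a joint density [1, Conj. 1]. They verify this for product-form estimates. We know of no unconditional theorem for dependent variables.

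The pooling step is related to convex message passing [5], [6], [7], which solves a fixed problem over locally consistent marginals on finite spaces. For continuous variables, the analysis of loopy belief propagation in [8] assumes contractivity. The convergence theorems for iterative proportional fitting in [9], [10] assume regularity conditions or an asymptotic entropy condition. In DMSMD the variables are continuous, only one pooling step is made per sample, and the target may become singular.

The gap between local and global consistency was characterized by Vorob'ev [11] and by Beeri et al. [12]. Junction trees were used for inference in sensor networks in [14]. Our counterexamples adapt the Tseitin-type construction of Atserias and Kolaitis [13].

*Statement of Contributions:* The algorithm of [1] is left unchanged.

(i) On graphs that contain a junction tree, we prove [1, Thm. 30] without the conjecture and with no regularity condition. We strengthen its conclusion from convergence to a set to convergence to one explicit limit (Theorems 10 and 13).

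(ii) On every connected graph, we prove convergence to an explicit limit for all regular models that have an optimal density. We also give an exact criterion for recovery of the optimal marginals (Theorems 10 and 13).

(iii) For regular models we prove almost sure last-iterate rates on every connected graph. These cover identifiable continuous parameters, for which the divergence used in [1] is infinite (Theorem 11 and Corollary 12).

(iv) On every graph without a junction tree, we disprove the conjecture and construct a regular model for which the conclusion of [1, Thm. 30] fails (Theorem 13).

Section 2 states the problem, and Section 3 collects known tools. Section 4 studies a centralized estimator, and Section 5 shows that DMSMD tracks it. Section 6 decides when the optimal marginals are recovered. Proofs are in the appendices.

## 2 Problem Formulation: Estimation over overlapping variable sets

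Agents $\mathcal V=\{1,\dots,n\}$, $n\ge2$, communicate over an undirected graph $\mathcal G$. The unknown is $x^\star=(x_1^\star,\dots,x_m^\star)$, where the variable $x_k$ ranges over a Borel set $\mathsf X_k\subseteq\mathbb R^{d_k}$. Agent $i$ holds the variables $\mathcal X_i=(x_k)_{k\in I_i}$, and the nonempty sets $I_i$ cover $\{1,\dots,m\}$. Write $I_{ij}=I_i\cap I_j$, and write $\mathcal X_{ij}$ for the corresponding variables.

Probability density functions (pdfs) are taken with respect to a product probability measure $\pi=\otimes_k\pi_k$, and $\langle p,g\rangle=\int pg\,d\pi$. The setting of [1] is obtained by choosing each $\pi_k$ equivalent to Lebesgue measure. That choice affects neither the algorithm nor the divergences.

A *family* $p=(p_i)$ consists of one pdf $p_i(\mathcal X_i)$ per agent, and $p_{ij}$ denotes the marginal of $p_i$ on $\mathcal X_{ij}$. Inner products and KL-divergences of families are summed over agents.

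**Assumption 1** (Independence). The observations $z_{i,t}\sim q_i(\cdot|\mathcal X_i^\star)$ are independent across agents and times.

**Assumption 2** (Weights). The graph $\mathcal G$ is connected. The matrix $A$ is symmetric and stochastic, and $A_{ij}>0$ exactly when $i=j$ or $ij$ is an edge. Its smallest positive entry is $a$.

**Assumption 3** (Bounded likelihood ratio). The measurable functions $\ell_i(z,\mathcal X_i)=\log\big(q_i(z|\mathcal X_i)/q_i(z|\mathcal X_i^\star)\big)$ satisfy $|\ell_i|\le L$.

**Assumption 4** (Step sizes). The deterministic steps $\alpha_t>0$ satisfy $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

**Assumption 5** (Positive priors). Each $p_{i,0}$ is positive.

These five assumptions follow from those of [1]. With $\ell_{i,t}=\ell_i(z_{i,t},\cdot)$, the DMSMD iteration is

$$v_{i,t}=\frac1{Z_{i,t}}\prod_j\Big(p_{i,t}\frac{p_{ji,t}}{p_{ij,t}}\Big)^{A_{ij}},\qquad p_{i,t+1}=\frac{v_{i,t}\,e^{\alpha_t\ell_{i,t}}}{\langle v_{i,t},e^{\alpha_t\ell_{i,t}}\rangle},\tag{1}$$

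where $Z_{i,t}$ normalizes $v_{i,t}$. Up to an additive constant, the objective is

$$f[p]=\sum_i\langle p_i,r_i\rangle,\qquad r_i=-\mathbb E\,\ell_{i,t}=\mathrm{KL}[q_i(\cdot|\mathcal X_i^\star),q_i(\cdot|\mathcal X_i)]\in[0,L].$$

Let $S_i=\{r_i=0\}$ and $S=\{x:\mathcal X_i\in S_i\text{ for all }i\}$. The optimal set $\mathcal F^\star$ consists of the joint pdfs that vanish off $S$. It is nonempty exactly when $\pi(S)>0$. Writing $p_i^\star$ for the marginal of $p^\star$ on $\mathcal X_i$, the conclusion of [1, Thm. 30] is

$$\inf_{p^\star\in\mathcal F^\star}\mathrm{KL}[p_i^\star,v_{i,t}]\to0\quad\text{a.s., for every }i.\tag{2}$$

The conjecture used there requires a joint pdf $\bar p_t$ and a constant $\sigma(A)<1$ with

$$\|v_{i,t}-\bar p_{i,t}\|_{TV}\le\sigma(A)\,\|p_{i,t}-\bar p_{i,t}\|_{TV}.\tag{3}$$

**Problem.** Without assuming (3), find the limit and the rate of (1), and decide when (2) holds.

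**Definition 1.** A *junction tree* is a tree on $\mathcal V$ in which the agents holding any given variable form a subtree. The graph $\mathcal G$ *contains* it if all its edges belong to $\mathcal G$.

Such a graph may have many cycles, and (1) uses all its edges.

**Definition 2.** A model is *regular* if $|\log p_{i,0}|\le L$ and there is $\kappa$ with the following property. For each $\eta\in(0,1/2]$, the sets $\mathsf X_k$ have finite partitions such that every product cell has $\pi$-measure at least $\eta^\kappa$, and every function $\log p_{i,0}$ and $\ell_i(z,\cdot)$ oscillates by at most $\eta$ on each cell.

For example, a model on bounded boxes with uniform $\pi$ is regular if these functions are Hölder continuous, uniformly in $z$. Models on finite sets are also regular.

**Assumption 6** (Structure). The graph contains a junction tree, or the model is regular.

Assumptions 1–6 are in force in Sections 4 and 5. Put $\beta_t=\sum_{s<t}\alpha_s$, so that $\beta_t=O(\sqrt t)$ by Cauchy–Schwarz. *Polynomial steps* are $\alpha_t=\alpha_0(t+1)^{-\gamma}$ with $\gamma\in(1/2,1]$. Constants in almost sure bounds may be random.

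## 3 Divergences, sequences and junction trees

Let $H(p,g)=\|\sqrt p-\sqrt g\|_2$. We use Pinsker's inequality $\|p-g\|_1^2\le2\,\mathrm{KL}[p,g]$, the comparisons $H^2\le\mathrm{KL}\le\chi^2$, and the fact that marginalization increases neither $H$ nor $\mathrm{KL}$. We also use the Donsker–Varadhan and Hoeffding inequalities:

$$\langle p,\phi\rangle\le\mathrm{KL}[p,g]+\log\langle g,e^\phi\rangle\quad\text{for bounded }\phi,\tag{4}$$

$$\log\mathbb E e^{\vartheta Y}\le\vartheta\,\mathbb EY+\vartheta^2L^2/2\quad\text{for }|Y|\le L.\tag{5}$$

By the Dunford–Pettis theorem and convexity, the sublevel sets of $\mathrm{KL}[\cdot,g]$ are weakly sequentially compact in $L^1$.

**Lemma 1** ([15, Thm. 2.1 and its proof]). If $\mathrm{KL}[\cdot,g]$ is finite somewhere on a convex, $L^1$-closed set of pdfs, then it has a unique minimizer there. Every minimizing sequence converges to it in $L^1$.

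This applies to families, viewed as pdfs on the disjoint union of the agents' spaces.

**Lemma 2** ([16]). Let $V_t,D_t\ge0$ be adapted, with $\mathbb E_tV_{t+1}\le V_t-D_t+\epsilon_t$ for a summable sequence $\epsilon_t\ge0$. Then almost surely $V_t$ converges and $\sum D_t<\infty$.

The *primal graph* joins two variables when some agent holds both.

**Lemma 3** ([12, Thm. 3.4]). Suppose that every cycle of length at least four in the primal graph has a chord, and that every clique lies in some $I_i$. Then a junction tree exists, though $\mathcal G$ need not contain it.

## 4 Centralized Estimation over Locally Consistent Densities

We compare DMSMD with an estimator that enforces agreement on every edge exactly. Define

$$\mathcal L=\{\mu:\mu_{ij}=\mu_{ji}\text{ on every edge}\},\qquad\mathcal L^\star=\{\mu\in\mathcal L:f[\mu]=0\}.$$

Members of $\mathcal L$ need not be marginals of a joint pdf. The centralized estimator is

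$$\hat p_t=\arg\min_{\mu\in\mathcal L}J_t[\mu],\qquad J_t[\mu]=\mathrm{KL}[\mu,p_0]-\sum_{s<t}\alpha_s\langle\mu,\ell_s\rangle.$$

It is a stochastic, continuous-space analogue of the entropic proximal sequence in [6]. When $\pi(S)>0$, we also define the deterministic family

$$p^\circ=\arg\min_{\mu\in\mathcal L^\star}\mathrm{KL}[\mu,p_0].$$

The following result is proved in **Appendix A**.

**Proposition 4.** These minimizers exist and are unique, and $\hat p_t$ is a measurable function of the data before time $t$. Almost surely:

(a) If $\pi(S)>0$, then $J_t[p^\circ]-J_t[\hat p_t]\to0$.

(b) If the model is regular, then $f[\hat p_t]=O(\log\beta_t/\beta_t)$.

## 5 Distributed Marginal Estimation

Our **analysis strategy** uses two quantities, the *gap* and the *dissipation*:

$$G_t=\mathrm{KL}[\hat p_t,p_t],\qquad D_t=-\sum_i\log Z_{i,t}.$$

Pooling lowers the gap by exactly $D_t$. We show that small dissipation forces a small gap, and then that the likelihood updates cannot keep the gap open. The proofs are in **Appendices B and C**.

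### 5.1 Analysis of the pooling step

**Proposition 5.** On every edge, $H^2(p_{ij,t},p_{ji,t})\le D_t/a$. For every $\mu\in\mathcal L$,

$$\mathrm{KL}[\mu,v_t]=\mathrm{KL}[\mu,p_t]-D_t,\tag{6}$$

$$\mathrm{KL}[\mu,p_{t+1}]\le\mathrm{KL}[\mu,p_t]-D_t+\alpha_t\langle v_t-\mu,\ell_t\rangle+n\alpha_t^2L^2/2.\tag{7}$$

Moreover, $\mathrm{KL}[\mu,p_t]$ equals $J_t[\mu]$ plus a term independent of $\mu\in\mathcal L$. In particular, $G_t=\min_{\mu\in\mathcal L}\mathrm{KL}[\mu,p_t]$.

For marginals of a joint pdf, (6) appears in the proof of [1, Prop. 21]. Hellinger distance is used to measure progress in [7].

### 5.2 Marginal consensus with a junction tree

A junction tree gives a contraction in divergence, which replaces (3).

**Proposition 6.** If $\mathcal G$ contains a junction tree, then $D_t\ge\sigma\min\{G_t,1\}$ with $\sigma=a/(64n^3)$.

### 5.3 Marginal consensus on arbitrary graphs

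Without a junction tree there may be no joint pdf near the estimates, so we work with the accumulated messages instead. A *transfer* is a collection of bounded functions $\lambda_{ij}(\mathcal X_{ij})=-\lambda_{ji}(\mathcal X_{ij})$ indexed by the edges. Let $w$ be the largest $|I_{ij}|$ over edges, and set

$$\delta=\frac1{4n^43^w}.$$

**Lemma 7** (Error bound). Let $p,g$ be families with $\log p_i=\log g_i+\sum_j\lambda_{ij}-c$ for a transfer $\lambda$ and a constant $c$. Suppose that $1\le K\le\Lambda$ and

$$|\log g_i|\le K,\qquad c\le K,\qquad\log p_i\le\Lambda,\qquad H(p_{ij},p_{ji})\le h\ \text{ on every edge}.$$

Then, with $C$ depending only on $n$ and $w$,

$$c\le C\big(hK+h^2K^\delta\Lambda^{1-\delta}+e^{-K}\big).$$

**Proposition 8.** For a regular model, put $K_t=\beta_t+\log t$. There is a deterministic $C$ such that, for all $t\ge2$,

$$G_t\le C\big(K_t\sqrt{D_t}+K_t^\delta t^{1-\delta}D_t+1/t\big).$$

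For the rates below, it matters that the exponent $1-\delta$ is less than one. With polynomial steps, a gap of constant size then forces dissipation polynomially larger than $1/t$, while the drift caused by the data is only $O(\log t/t)$.

### 5.4 Almost sure convergence of DMSMD

**Proposition 9** (Tracking).

(a) If $\mathcal G$ contains a junction tree, then $G_t\to0$ for every data sequence. With polynomial steps, $G_t=O(t^{-2\gamma})$.

(b) For a regular model with polynomial steps on any connected graph, $G_t=O(t^{-\rho})$ almost surely for every $0<\rho<\min\{\gamma-\frac12,\gamma\delta\}$.

The first theorem identifies the limit whenever an optimal pdf exists.

**Theorem 10.** Under Assumptions 1–6, if $\pi(S)>0$, then

$$\sum_{i=1}^n\mathrm{KL}[p_i^\circ,v_{i,t}]\to0\quad\text{almost surely.}$$

The limit does not depend on the observations, the step sizes, or the values of the positive weights. The second theorem also allows $\pi(S)=0$.

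**Theorem 11.** Consider a regular model with polynomial steps on any connected graph. For every $0<\rho<\min\{\gamma-\frac12,\gamma\delta\}$, almost surely

$$f[v_t]=O\Big(\frac{\log\beta_t}{\beta_t}+t^{-\rho}\Big),\qquad\max_{\text{edges }ij}H^2(v_{ij,t},v_{ji,t})=O(t^{-\rho}).$$

If $\mathcal G$ contains a junction tree, both bounds hold with $\rho=2\gamma$.

**Corollary 12.** In Theorem 11, let each $\mathsf X_k$ be compact and each $r_i$ continuous. Suppose that the point masses at $\mathcal X_i^\star$ are the only probability measures on the sets $S_i$ whose marginals agree on every edge. Then almost surely each $v_{i,t}$ converges weakly to the point mass at $\mathcal X_i^\star$.

## 6 Recovery of the Optimal Marginals

We now return to (2). Let $\Pi_i$ be the set on which the $\mathcal X_i$-marginal of $\mathbf 1_S$ is positive. It consists of the local values that are compatible with the whole network's data, up to null sets. The next theorem is proved in **Appendix D**.

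**Theorem 13.** Fix $\mathcal G$ and the sets $I_i$. Property (2) holds for all models with $\pi(S)>0$ that satisfy Assumptions 1–5 if and only if $\mathcal G$ contains a junction tree. More precisely:

(a) Under Assumptions 1–6 with $\pi(S)>0$, the infimum in (2) converges almost surely to $-\log\langle p_i^\circ,\mathbf 1_{\Pi_i}\rangle$.

(b) If $\mathcal G$ contains a junction tree and $\pi(S)>0$, then the $p_i^\circ$ are the marginals of a single $p^\star\in\mathcal F^\star$.

(c) Suppose that $\mathcal G$ contains no junction tree, and let the $\pi_k$ be nonatomic. For each $\epsilon>0$, there are a regular model with $\pi(S)>0$ and all priors equal to $1$, and an agent $i$, such that $\lim_t\langle v_{i,t},\mathbf 1_{\Pi_i}\rangle<\epsilon$ almost surely. There is also a positive initial family for which (3) fails at $t=0$ for every joint pdf $\bar p_0$.

The smallest cyclic case is the triangle with index sets $\{1,2\},\{2,3\},\{3,1\}$, which satisfies the connectivity assumption of [1]. The last family in (c) is a fixed point of pooling that has no joint pdf. Thus [1, Props. 20 and 22] also need a junction tree.

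### Relative Localization: An Example

Let each agent hold its own position and those of its neighbors, all in a box, with uniform priors and one anchor of known position. On each edge, let the measurement be Gaussian with mean $x_i-x_j$, conditioned to lie in a fixed bounded box. This model is regular, and $S_i$ fixes the differences $x_i-x_j$ over the neighbors $j$ of $i$.

A measure on $S_i$ is therefore the true point mass as soon as one of its positions is correct with probability one. Agreement on edges carries this property outward from the anchor. Corollary 12 gives almost sure convergence to the true positions on every connected graph, including rings.

## 7 Conclusion

DMSMD solves an estimation problem over locally consistent densities. For regular models it does so on every connected graph, with an explicit limit when an optimal pdf exists and with last-iterate rates in general. It recovers the optimal marginals for all models exactly when the graph contains a junction tree. We have not settled whether Theorem 10 holds when Assumption 6 fails. Constant step sizes and unbounded log-likelihood ratios are outside our results, and we do not claim that $\delta$ is optimal.

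## Appendix A: Analysis of the centralized estimator

**Proof of Proposition 4.** Suppose that $\pi(B)>0$ and that all priors are at least $\epsilon$ on $B$. The marginals $\mu^B$ of $\pi(\cdot|B)$ belong to $\mathcal L$ and satisfy

$$\mathrm{KL}[\mu^B,p_0]\le n\log\frac1{\epsilon\,\pi(B)}.\tag{8}$$

Such a set $B$ always exists, and it can be chosen inside $S$ when $\pi(S)>0$. Up to a constant, $J_t$ is the divergence to the family proportional to $p_{i,0}\exp(\sum_{s<t}\alpha_s\ell_{i,s})$. Lemma 1 now gives existence and uniqueness.

For measurability, take a countable dense subset, in $L^1\times\mathbb R$, of the finite pairs $(\mu,\mathrm{KL}[\mu,p_0])$ with $\mu\in\mathcal L$. Its first element within $1/k$ of $\min J_t$ is a measurable function of the data. By Lemma 1, this element tends to $\hat p_t$ as $k\to\infty$.

Put $M_{i,t}=\sum_{s<t}\alpha_s(\ell_{i,s}+r_i)$, so that

$$J_t[\mu]=\mathrm{KL}[\mu,p_0]+\beta_tf[\mu]-\langle\mu,M_t\rangle.$$

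By (5), $\langle p_{i,0},e^{\vartheta M_{i,t}}\rangle\exp(-\vartheta^2L^2\sum_{s<t}\alpha_s^2/2)$ is a nonnegative supermartingale. Hence, almost surely,

$$\Xi_\vartheta=\sup_{i,t}\langle p_{i,0},e^{\vartheta M_{i,t}}\rangle<\infty\quad\text{for every integer }\vartheta.$$

Inequality (4) with $\phi=\pm2M_{i,t}$ gives $|\langle\mu,M_t\rangle|\le\frac12\mathrm{KL}[\mu,p_0]+\Xi$, where $\Xi<\infty$ depends on neither $\mu$ nor $t$. Thus, for every $\mu\in\mathcal L$,

$$\tfrac12\mathrm{KL}[\hat p_t,p_0]+\beta_tf[\hat p_t]\le\tfrac32\mathrm{KL}[\mu,p_0]+\beta_tf[\mu]+2\Xi.\tag{9}$$

(a) For each $\mathcal X_i\in S_i$ we have $\ell_{i,t}(\mathcal X_i)=0$ almost surely. By Fubini's theorem, almost surely all $\ell_{i,t}$ and $M_{i,t}$ vanish a.e. on $S_i$. Therefore

$$J_t[\hat p_t]\le J_t[p^\circ]=\mathrm{KL}[p^\circ,p_0].$$

Taking $\mu=p^\circ$ in (9) shows that $\mathrm{KL}[\hat p_t,p_0]\le C_0$ for some finite $C_0$, and that $f[\hat p_t]\to0$.

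Pass to a subsequence on which $J_t[\hat p_t]$ tends to its lower limit and $\hat p_t$ converges weakly in $L^1$. The weak limit lies in $\mathcal L^\star$. Along this subsequence,

$$\liminf\mathrm{KL}[\hat p_t,p_0]\ge\mathrm{KL}[p^\circ,p_0],\qquad\langle\hat p_{i,t},\mathbf 1_{S_i^c}\rangle\to0.$$

For $R>0$ we have $M_{i,t}\le R\mathbf 1_{S_i^c}+(M_{i,t}-R)^+$. Applying (4) to $\vartheta(M_{i,t}-R)^+$ gives

$$\limsup\langle\hat p_{i,t},M_{i,t}\rangle\le\vartheta^{-1}\big(C_0+\log(1+e^{-\vartheta R}\Xi_\vartheta)\big).$$

Let $R\to\infty$ and then $\vartheta\to\infty$. Since $f\ge0$, we obtain $\liminf J_t[\hat p_t]\ge\mathrm{KL}[p^\circ,p_0]$.

(b) For large $t$, let $B$ be the cell containing $x^\star$ at resolution $\eta=1/\beta_t$. Since $\ell_i(z,\mathcal X_i^\star)=0$, we have $r_i\le\eta$ on $B$, and so $\beta_tf[\mu^B]\le n$. By (8), $\mathrm{KL}[\mu^B,p_0]\le n(L+\kappa\log\beta_t)$. Now apply (9). ∎

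## Appendix B: Analysis of marginal consensus

We first recall the usual gluing construction. Root a junction tree at $s$, and let $i'$ denote the parent of $i$. For a family $p$, put

$$P_s=p_s\prod_{i\ne s}\frac{p_i}{p_{ii'}},\tag{10}$$

where a ratio is $1$ if its denominator vanishes. Integrating out the leaves in turn shows that $P_s$ is a joint pdf with $\mathcal X_s$-marginal $p_s$. If $p\in\mathcal L$ and $\mathcal G$ contains the tree, induction from the root shows that $P_s$ has marginal $p_i$ for every $i$.

**Proof of Proposition 5.** Drop the index $t$. Each $\tilde p_j=p_ip_{ji}/p_{ij}$ is a pdf, with $\tilde p_i=p_i$ and $H(\tilde p_i,\tilde p_j)=H(p_{ij},p_{ji})$. Move weight $a$ from each of $\tilde p_i$ and $\tilde p_j$ to $\sqrt{\tilde p_i\tilde p_j}$. This preserves the geometric mean in (1) and lowers the corresponding arithmetic mean by $a(\sqrt{\tilde p_i}-\sqrt{\tilde p_j})^2$. The inequality between the two means gives $Z_i\le1-aH^2(p_{ij},p_{ji})$, which proves the first claim.

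Next,

$$\log v_i=\log p_i+\sum_j\lambda_{ij}-\log Z_i,\qquad\lambda_{ij}=A_{ij}\log\frac{p_{ji}}{p_{ij}}=-\lambda_{ji}.\tag{11}$$

In a regular model all these functions are bounded, by induction on $t$. Then (6) follows from $\langle\mu_i,\lambda_{ij}\rangle+\langle\mu_j,\lambda_{ji}\rangle=0$. If there is a junction tree, integrate the pointwise identity

$$\sum_i\log(\mu_i/v_i)=\sum_i\log(\mu_i/p_i)-D$$

against the joint pdf (10) of $\mu$. Each logarithm has an integrable negative part, so (6) holds even when its sides are infinite.

Finally,

$$\mathrm{KL}[\mu,p_{t+1}]=\mathrm{KL}[\mu,v_t]-\alpha_t\langle\mu,\ell_t\rangle+\sum_i\log\langle v_{i,t},e^{\alpha_t\ell_{i,t}}\rangle.\tag{12}$$

Combining (5), (6) and (12) gives (7). Iterating (6) and (12) gives the last claim. ∎

**Proof of Proposition 6.** Apply (10) to $p=p_t$. For neighbors $i,j$ in the tree, $P_i/P_j=p_{ij}/p_{ji}$, so $H(P_i,P_j)=H(p_{ij},p_{ji})\le\sqrt{D_t/a}$.

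Let $Q=\min_sP_s$ and $\epsilon=n\sqrt{D_t/a}$. Pointwise, $\sqrt{P_s}-\sqrt Q$ is at most the sum of $|\sqrt{P_i}-\sqrt{P_j}|$ over the tree edges. Hence $\|\sqrt{P_s}-\sqrt Q\|_2\le\epsilon$.

If $\epsilon>1/2$, then $D_t>a/(4n^2)\ge\sigma$. Otherwise $Z=\int Q\,d\pi\ge(1-\epsilon)^2\ge1/4$. Using $Q\le P_s$, we get

$$\mathrm{KL}[Q/Z,P_s]\le\frac{\mathrm{Var}_{P_s}(Q/P_s)}{Z^2}\le\frac1{Z^2}\int\frac{(P_s-Q)^2}{P_s}\,d\pi\le64\epsilon^2.$$

The marginals of $Q/Z$ lie in $\mathcal L$. Marginalizing and summing over $s$ gives $G_t\le64n\epsilon^2=D_t/\sigma$. ∎

**Proof of Lemma 7.** We may assume that $c\ge0$. Put $\theta=n^{-3}3^{-w}$, so that $\delta=\theta/(4n)$, and let

$$u_i=\sum_j\lambda_{ij}=c+\log(p_i/g_i).$$

Then $u_i\le3\Lambda$ and $\int e^{u_i}d\pi\le e^{2K}$. Since $\sum_iu_i=0$ pointwise, $|u_i|\le\sum_su_s^+$. By convexity of the exponential,

$$|u_i|\le3n\Lambda,\qquad\int e^{|u_i|/n}d\pi\le1+e^{2K}\le e^{3K}.\tag{13}$$

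*Step 1: a transfer controlled by $u$.* We use the Hoeffding decomposition [17]; a related device appears in [18]. Let $E_W$ integrate out, under $\pi$, the variables outside $W$, and put

$$\Delta_U=\sum_{W\subseteq U}(-1)^{|U\setminus W|}E_W.$$

The operators $\Delta_U$ sum to the identity. The function $\Delta_U\phi$ depends only on the variables in $U$, and it vanishes if $\phi$ does not depend on one of them.

Consequently $\Delta_U\lambda_{ij}=0$ unless both $i$ and $j$ hold all of $U$. The functions $\Delta_Uu_i$ therefore sum to zero on each component of the subgraph induced by the agents holding all of $U$, and they vanish at the other agents.

Choose a spanning tree in each component. On a tree edge $ij$, let $\lambda^U_{ij}$ be the sum of $\Delta_Uu_s$ over the agents $s$ on $i$'s side of that edge. Set $\lambda^U=0$ on all other edges. Then $\lambda^U$ is a transfer, and $\sum_j\lambda^U_{ij}=\Delta_Uu_i$. Replace $\lambda$ by $\sum_U\lambda^U$, which leaves $u$ unchanged.

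There are at most $3^w$ pairs $W\subseteq U\subseteq I_{ij}$. Hence $N_i=\sum_j|\lambda_{ij}|$ is bounded by a sum of at most $n^23^w$ terms of the form $|E_Wu_s|$. Jensen's inequality and (13) give $N_i\le3\Lambda/\theta$ and $\int e^{\theta N_i}d\pi\le e^{3K}$. Since $p_ie^{-u_i}=g_ie^{-c}\le e^K$, it follows that

$$\langle p_i,e^{\theta N_i-u_i}\rangle\le e^{4K}.\tag{14}$$

*Step 2: a sublinear test function.* We perturb the exponent of the natural test function, in the spirit of [19]. Set

$$R=20K/\theta,\qquad\omega(y)=\min\{1,(R/y)^\delta\},\qquad\psi(y)=y\,\omega(|y|),\qquad T_i=\sum_j\psi(\lambda_{ij}).$$

The function $\psi$ is odd and increasing, and $|\psi(y)|\le|y|$. Since $y^\delta\omega(y)$ is nondecreasing, for $0<y\le N$ we have

$$0\le y\big(\omega(y)-\omega(N)\big)\le\psi(N)\big((y/N)^{1-\delta}-y/N\big)\le\delta\psi(N).$$

Summing over the neighbors of $i$ gives $T_i\ge\omega(N_i)u_i-\frac\theta4\psi(N_i)$.

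Let $B_i=\{N_i>R,\ u_i<\theta N_i/2\}$. There are three cases.

- On $\{N_i\le R\}$, we have $T_i=u_i\ge c+1-g_i/p_i$.
- On $\{N_i>R\}\setminus B_i$, we have $T_i\ge\frac\theta4\psi(N_i)$.
- On $B_i$, we have $T_i\ge-N_i\ge\frac\theta4\psi(N_i)-2N_i$.

When $N_i>R$, also $\frac\theta8\psi(N_i)\ge\frac52K\ge c+1$. Thus, in all three cases,

$$T_i\ge c+1-g_i/p_i+\tfrac\theta8\psi(N_i)\mathbf 1_{\{N_i>R\}}-2N_i\mathbf 1_{B_i}.$$

On $B_i$ we have $1\le e^{-\theta N_i/2}e^{\theta N_i-u_i}$. By (14),

$$\langle p_i,N_i\mathbf 1_{B_i}\rangle\le e^{4K}\sup_{y\ge R}ye^{-\theta y/2}\le\frac4\theta e^{4K-\theta R/4}=\frac4\theta e^{-K}.$$

Put $Y=\sum_i\langle p_i,\psi(N_i)\mathbf 1_{\{N_i>R\}}\rangle$. Since $\langle p_i,1-g_i/p_i\rangle=0$, we obtain

$$\sum_i\langle p_i,T_i\rangle\ge nc+\frac\theta8Y-\frac{8n}\theta e^{-K}.\tag{15}$$

*Step 3: comparison with the disagreement.* Because $\psi$ is odd, the left side of (15) equals the sum of $\langle p_{ij}-p_{ji},\psi(\lambda_{ij})\rangle$ over unordered edges. Also,

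$$\psi(N_i)\le\Psi:=\psi(20\Lambda/\theta)=(20/\theta)K^\delta\Lambda^{1-\delta}.$$

By Cauchy–Schwarz, each edge contributes at most

$$h\big(2\langle p_{ij}+p_{ji},\psi(\lambda_{ij})^2\rangle\big)^{1/2}\le h(4R^2+2\Psi Y)^{1/2}\le2h\big(R+\sqrt{\Psi Y}\big).$$

There are at most $n^2/2$ edges, and $n^2h\sqrt{\Psi Y}\le\frac\theta8Y+\frac2\theta n^4h^2\Psi$. The finite quantity $\frac\theta8Y$ cancels in (15), leaving

$$nc\le n^2hR+\frac2\theta n^4h^2\Psi+\frac{8n}\theta e^{-K}.\qquad∎$$

**Proof of Proposition 8.** *Step 1: an upper bound on the iterates.* Fix partitions at resolution $\eta$. If a log-density oscillates by at most $y$ on each product cell, so do its log-marginals. By (11), pooling multiplies the largest oscillation by at most $3$. The likelihood update at time $s$ adds at most $\alpha_s\eta$. Thus $\log p_{i,t}$ oscillates by at most $3^t(1+\beta_t)\eta$ on each cell.

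Choose $\eta=3^{-t}/(1+\beta_t)$. Since $p_{i,t}$ integrates to one, $p_{i,t}\le e\,\eta^{-\kappa}$. Therefore $\log p_{i,t}\le Ct$.

*Step 2: a comparison family.* Let $b_i=\log p_{i,0}+\sum_{s<t}\alpha_s\ell_{i,s}$, so that $|b_i|\le L(1+\beta_t)$. Now take partitions at resolution $t^{-2}$, and let $\bar b_i$ be the cell average of $b_i$. Then $|b_i-\bar b_i|=O(1/t)$.

Minimize $\sum_i\langle\mu_i,\log\mu_i-\bar b_i\rangle$ over the families $\mu\in\mathcal L$ that are constant on cells. This is a finite-dimensional problem with linear constraints. The constant family $\mathbf 1$ is feasible and $y\log y$ has slope $-\infty$ at zero, so the minimizer $\mu$ is positive. Lagrange multipliers give a transfer $\lambda'$ and constants $c_i'$ with

$$\log\mu_i=\bar b_i+\sum_j\lambda'_{ij}-c_i'.$$

In particular, $\sum_i(\log\mu_i-\bar b_i)$ equals the constant $-\sum_ic_i'$. Pairing the displayed identity with $\mu$ shows that this constant is the minimum value, which is at least $-nL(1+\beta_t)$. Hence $\sum_i\log\mu_i\ge-2nL(1+\beta_t)$. Since also $\mu_i\le t^{2\kappa}$, we get $|\log\mu_i|=O(K_t)$.

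Define pdfs $g_i\propto\mu_ie^{b_i-\bar b_i}$. Then $|\log g_i|=O(K_t)$ and $\mathrm{KL}[\mu,g]=O(1/t)$.

*Step 3: the error bound.* Iterating (1) and (11) gives $\log p_{i,t}=\log g_i+\sum_j\lambda_{ij}-c_i$ for a transfer $\lambda$ and constants $c_i$. Because $\mathcal G$ is connected, adding a constant transfer replaces every $c_i$ by their mean $c$. It follows that

$$\mathrm{KL}[\nu,p_t]=\mathrm{KL}[\nu,g]+nc\quad\text{for all }\nu\in\mathcal L.$$

Taking $\nu=\mu$ gives $G_t\le nc+O(1/t)$. Taking $\nu=\mathbf 1$ and using (6) and (12) gives $nc\le\mathrm{KL}[\mathbf 1,p_t]\le nL(1+2\beta_t)$.

Apply Lemma 7 with $K=C_1K_t$, $\Lambda=C_2t$ and $h^2=D_t/a$. The constants $C_1,C_2$ can be chosen so that its hypotheses hold and $e^{-K}\le1/t$. ∎

## Appendix C: Convergence analysis of DMSMD

**Proof of Proposition 9.** Since $G_{t+1}\le\mathrm{KL}[\hat p_t,p_{t+1}]$, inequality (7) gives

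$$G_{t+1}\le G_t-D_t+\alpha_t\langle v_t-\hat p_t,\ell_t\rangle+n\alpha_t^2L^2/2.\tag{16}$$

(a) The last two terms are $O(\alpha_t)$, uniformly in the data. For large $t$, Proposition 6 therefore gives $G_{t+1}\le G_t-\sigma\min\{G_t,1\}+\sigma/2$. Hence $G_t$ enters $[0,1]$ and stays there.

By (6) and Pinsker's inequality, $\langle v_t-\hat p_t,\ell_t\rangle\le L\sqrt{2n(G_t-D_t)}$. Completing the square in (16) gives, for large $t$,

$$\sqrt{G_{t+1}}\le\sqrt{1-\sigma}\,\sqrt{G_t}+\alpha_tL\sqrt{n/2}.$$

Both claims follow from this linear recursion.

(b) Put $\zeta_t=\alpha_t\langle v_t-\hat p_t,\ell_t+r\rangle+n\alpha_t^2L^2/2$. Since $f[v_t]\ge0$, (16) implies

$$G_{t+1}\le G_t-D_t+\alpha_tf[\hat p_t]+\zeta_t.\tag{17}$$

The first term of $\zeta_t$ is a martingale difference of size $O(\alpha_t)$. As $\rho<\gamma-1/2$, the series $\sum t^\rho\zeta_t$ converges almost surely. Summation by parts gives

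$$\sup_{t\ge\tau}\Big|\sum_{s=\tau}^t\zeta_s\Big|=O(\tau^{-\rho}).$$

Proposition 4(b) and $\beta_t\ge t\alpha_t$ give $\alpha_tf[\hat p_t]=O(\log t/t)$. Summing (17), we find $\sum_{s\le t}D_s=O(\log^2t)$.

Fix a small $\epsilon>0$. By the last bound, for all large $t$ some $s\in[t/2,t]$ satisfies $D_s\le s^{\epsilon-1}$. Let $\tau$ be the largest such $s$. For $\tau<s\le t$ we have $D_s>s^{\epsilon-1}\ge\alpha_sf[\hat p_s]$. Summing (17) from $\tau$ to $t-1$ gives

$$G_t\le G_\tau+O(\log t/t)+O(t^{-\rho}).$$

Since $K_\tau=O(t^{1-\gamma}\log t)$, Proposition 8 gives

$$G_\tau=O\big(t^{1/2-\gamma+\epsilon/2}\log t+t^{-\gamma\delta+\epsilon}\log t+1/t\big).$$

This is $O(t^{-\rho})$ when $\epsilon$ is small enough. ∎

**Proof of Theorem 10.** Let $V_t=\mathrm{KL}[p^\circ,p_t]$. By (6), it suffices to prove that $V_t\to0$. Propositions 4(a) and 5 give

$$V_t-G_t=J_t[p^\circ]-J_t[\hat p_t]\to0\quad\text{a.s.}$$

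If there is a junction tree, Proposition 9(a) completes the proof.

Otherwise the model is regular. Since $f[p^\circ]=0\le f[v_t]$, inequality (7) gives $\mathbb E_tV_{t+1}\le V_t-D_t+n\alpha_t^2L^2/2$. By Lemma 2, almost surely $V_t$ converges and $\sum D_t<\infty$. In particular, $\liminf tD_t=0$. Since $K_t=O(\sqrt t)$, Proposition 8 gives $\liminf G_t=0$. The limit of $V_t$ is therefore zero. ∎

**Proof of Theorem 11 and Corollary 12.** By (6), $\sum_iH^2(\hat p_{i,t},v_{i,t})\le G_t$. The pointwise bound $v\le2\hat p+2(\sqrt v-\sqrt{\hat p})^2$ then gives

$$f[v_t]\le2f[\hat p_t]+2LG_t.$$

Since $\hat p_t\in\mathcal L$, the triangle inequality gives $H^2(v_{ij,t},v_{ji,t})\le2G_t$. Propositions 4(b) and 9 now prove the theorem.

In the corollary, every weak limit point of $v_t$ integrates each $r_i$ to zero and has equal marginals on each edge. It must therefore be the family of true point masses. Compactness gives convergence of the whole sequence. ∎

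## Appendix D: Necessity and sufficiency of junction trees

**Proof of Theorem 13.** (a) Let $s_i$ be the $\mathcal X_i$-marginal of $\mathbf 1_S$. Every marginal of a member of $\mathcal F^\star$ vanishes off $\Pi_i$. Conversely, any pdf $\nu_i$ vanishing off $\Pi_i$ is the marginal of $\nu_i\mathbf 1_S/s_i\in\mathcal F^\star$. The infimum in (2) is therefore attained by conditioning $v_{i,t}$ on $\Pi_i$, and it equals $-\log\langle v_{i,t},\mathbf 1_{\Pi_i}\rangle$. Apply Theorem 10 and Pinsker's inequality.

(b) The joint pdf (10) built from $p^\circ$ has marginals $p_i^\circ$. Each of these vanishes off $S_i$, so the joint pdf belongs to $\mathcal F^\star$. Theorem 10 then gives (2).

(c) *Step 1: an obstruction.* There is a set $U$ of variables of one of the following kinds.

- (A) The agents holding all of $U$ induce a disconnected subgraph of $\mathcal G$.
- (B) $U$ is a chordless cycle of length at least four in the primal graph.
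- (C) $U$ is a minimal clique of the primal graph that lies in no $I_i$. Here $|U|\ge3$.

Suppose that none exists. By Lemma 3 there is a junction tree. If one of its edges $ij$ is not in $\mathcal G$, delete it. Any variable held in both remaining parts belongs to $I_{ij}$. Since (A) fails, $\mathcal G$ has a path from $i$ to $j$ through agents holding all of $I_{ij}$. Some edge of this path joins the two parts, and inserting it gives another junction tree. Repeating the exchange produces a junction tree inside $\mathcal G$, a contradiction.

*Step 2: inconsistent equations.* We assign to certain agents an equation $\sum_{k\in U\cap I_i}y_k=e_i\pmod b$.

- In case (A), take $b=2$ and give an equation to each agent holding all of $U$. Put $e_i=1$ on one component and $e_i=0$ on the others.
- In case (B), take $b=2$ and give an equation to each agent holding two variables of $U$, which must be consecutive on the cycle. Put $e_i=1$ for one fixed pair and $e_i=0$ for the other pairs.
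- In case (C), take $b=|U|-1$ and give an equation to each agent holding $|U|-1$ variables of $U$. Every such subset occurs, by minimality. Put $e_i=1$ for one fixed subset and $e_i=0$ for the others.

The system has no solution. This is immediate in case (A). In cases (B) and (C), adding the distinct equations gives $0=1$. Moreover, if a neighbor of $i$ holds all the variables in $i$'s equation, then it has the same equation.

*Step 3: the model.* For $k\in U$, split $\mathsf X_k$ into a set of measure $\varepsilon\le1/2$ labeled $*$ and $b$ sets of equal measure labeled by $\mathbb Z_b$. Let $O_i$ be the set of $\mathcal X_i$ whose variables in $U$ all have label $*$. Let $\Gamma_i$ be the set where all these labels are numerical and satisfy $i$'s equation, if it has one. Choose $x^\star$ with all labels equal to $*$. For $z\in[0,1]$, define

$$q_i(z|\mathcal X_i)=\begin{cases}1,&\mathcal X_i\in O_i\cup\Gamma_i,\\ \frac12+z,&\text{otherwise.}\end{cases}$$

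With $p_0=\mathbf 1$, this model is regular, and $S_i=O_i\cup\Gamma_i$.

The set $U$ is connected in the primal graph. At a point of $S$, its labels are therefore either all $*$ or all numerical. Step 2 excludes the second possibility. Thus $\pi(S)=\varepsilon^{|U|}>0$ and $\Pi_i=O_i$.

Let $\nu_i=\mathbf 1_{\Gamma_i}/\pi(\Gamma_i)$. Under a uniform solution of one equation, any proper subset of its variables is uniform. Together with the last observation in Step 2, this shows that $\nu\in\mathcal L^\star$. Since $\pi(\Gamma_i)\ge2^{-m}/b$,

$$\mathrm{KL}[p^\circ,\mathbf 1]\le\mathrm{KL}[\nu,\mathbf 1]\le n\log(2^mb).$$

Choose $i$ with $I_i\cap U\ne\emptyset$, so that $\pi(O_i)\le\varepsilon$. Inequality (4) with $\phi=\log(1/\varepsilon)\mathbf 1_{O_i}$ gives

$$\langle p_i^\circ,\mathbf 1_{\Pi_i}\rangle\le\frac{n\log(2^mb)+\log2}{\log(1/\varepsilon)}.$$

The right side tends to zero with $\varepsilon$. Theorem 10 now gives the first claim in (c), and part (a) shows that (2) fails.

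*Step 4: the conjecture.* The positive family $p_0=(1-\frac1{2n})\nu+\frac1{2n}\mathbf 1$ lies in $\mathcal L$, so $v_0=p_0$. Inequality (3) would then force $p_{i,0}=\bar p_{i,0}$ for every $i$. By the union bound, $\bar p_0$ would give probability at least $1/2$ to the event that $\mathcal X_i\in\Gamma_i$ for all $i$. By Step 2, that event is empty. ∎
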